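\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{asm}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathfrak M}

\title{Minimax Online Optimization under Correlated Bandit Feedback\\ with Unknown Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\X$-armed bandits whose rewards may depend on the whole past, subject to a mixing time $\Gamma$. The high confidence tree algorithm of Azar, Lazaric and Brunskill takes $\Gamma$ as an input and has regret $O\big(((1+\Gamma)^2\log n)^{1/(d+2)}n^{(d+1)/(d+2)}\big)$ over $n$ steps, where $d$ is the near-optimality dimension. We show that the minimax regret is $\Theta\big((1+\Gamma)^{1/(d+2)}n^{(d+1)/(d+2)}\big)$. Our main result is that one algorithm, which knows neither $\Gamma$ nor $d$, attains this rate up to a constant for all $\Gamma\le\sqrt n/\mathrm{polylog}(n)$. No algorithm can extend this range beyond order $\sqrt n$. If the horizon is also unknown, the algorithm pays an additive $\widetilde O(\Gamma^2)$, and a term of order $\Gamma^2$ is necessary. The algorithm replaces confidence intervals by gambler's-ruin tests. The results apply to policy search in Markov decision processes with unknown bias span.
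\end{abstract}

\section{Introduction}

In an $\X$-armed bandit, a learner repeatedly evaluates a noisy function on a large space and tries to collect nearly as much reward as the maximizer would. Most of the theory assumes that each reward is an unbiased sample of the function \citep{KSU08,BMSS11}. This fails when the arms are policies acting on a system with a state. \citet{ALB14} allowed rewards to depend on the entire history, provided that the transient of each arm is bounded by a mixing time $\Gamma$. Put $G=1+\lceil\Gamma\rceil$. With the dependence on $\Gamma$ read from their appendix, their main result (Thm.~2 there) says that the high confidence tree algorithm (HCT) satisfies, with probability $1-\delta$,
\begin{equation}\label{eq:hct}
R_n=O\Big(\big(G^2\log(n/\delta)\big)^{\frac1{d+2}}\,n^{\frac{d+1}{d+2}}\Big).
\end{equation}
HCT must be given $\Gamma$, and any overestimate enters the leading term. Its authors leave the case of an unknown $\Gamma$ open. Later work on $\X$-armed bandits treats unknown smoothness, variance adaptation, batching and instance-dependent bounds \citep{GVM15,LWCS23,FHW22,PP26}, but it assumes unbiased rewards. As far as we know, Eq.~\ref{eq:hct} is still the best bound in the correlated model.

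We introduce the \emph{gambler's ruin tree} algorithm (GRT, Sect.~\ref{s:alg}). Under the assumptions used for HCT, and without being told $\Gamma$, it guarantees
\begin{equation}\label{eq:new}
R_n=O\Big(\big(G\log(e/\delta)\big)^{\frac1{d+2}}\,n^{\frac{d+1}{d+2}}\Big)
\end{equation}
whenever $G\le\sqrt{n/\log(e/\delta)}/\mathrm{polylog}(n)$ (Sect.~\ref{ss:upper}). Up to the polylogarithm, this covers every case in which Eq.~\ref{eq:hct} is below the trivial bound $n$. For example, if $d=0$ and $\Gamma=n^{0.4}$, the guarantee for HCT is $n^{0.9}\sqrt{\log n}$ with $\Gamma$ known, and the guarantee for GRT is $n^{0.7}$ with $\Gamma$ unknown. If $\Gamma$ is known, Eq.~\ref{eq:new} holds for all $n$ and $\Gamma$. We prove that the dependence on $n$ and $\Gamma$ is optimal up to a constant, and that adaptation to $\Gamma\gg\sqrt n$ is impossible (Sect.~\ref{ss:lower}).

For a known $\Gamma$, the step from $G^2$ to $G$ comes from a sharper concentration inequality. The difficulty is to keep this gain when $\Gamma$ is unknown. The empirical variance of single rewards says little about the fluctuations of their sum, and the process need not be stationary. Our starting point is that the side on which a martingale leaves an interval does not depend on its variance. A test based on the exit side is valid once its barriers exceed $G$, whereas it needs barriers of order $G/\eps$ to detect a gap $\eps$. Between these two scales the test may be inconclusive, but it is rarely wrong. The learner can therefore start with low barriers and raise them until it gets an answer.

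\section{Preliminaries}\label{s:prelim}

\textbf{The optimization problem.} At step $t$ the learner, which may randomize, chooses an arm $x_t$ in a measurable space $\X$. The environment draws a reward $r_t\in[0,1]$, and possibly a side observation, from a kernel that depends on $x_t$ and on all earlier arms, rewards and observations. The next condition combines the ergodicity and mixing assumptions of \citet{ALB14}.

\begin{asm}[Finite mixing time]\label{a:mix}
There are $f:\X\to[0,1]$ and $\Gamma\ge0$ such that, for every history of any length $s$, every arm $x$ and every $T\ge1$, pulling $x$ at steps $s+1,\dots,s+T$ gives
\[
\Big|\E\Big[\sum_{t=s+1}^{s+T}(r_t-f(x))\,\Big|\,\text{history}\Big]\Big|\le\Gamma .
\]
\end{asm}

Independent rewards have $\Gamma=0$. We assume that $f$ attains its maximum $f^*$ at some $x^*$. The regret is $R_n=nf^*-\sum_{t\le n}r_t$.

\textbf{Relationship to other models.} For finitely many policies or Markovian arms, \citet{ALB13} and \citet{HBAV26} deal with an unknown bias span by using a proxy that diverges with time. In tabular MDPs, regret can scale with the square root of the mixing time \citep{O20} or of the bias span, even when the span is unknown \citep{BZ24}. The closest results to ours are those of \citet{ZZC26}. They use a span guess of order $\sqrt n$, and they prove that a lower-order term quadratic in the span is unavoidable without prior knowledge. Our guard $B$ and our Thm.~\ref{t:price}(b) are counterparts of these two ideas. Their algorithm estimates a transition kernel on a finite, observed state space, which is not available here. A trade-off similar to Thm.~\ref{t:price}(a) holds for bandits with an unknown reward range \citep{HS23}.

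\textbf{The cover tree.} The learner is given a binary tree of cells $\mathcal P_{h,i}$, with $h\ge0$ and $1\le i\le2^h$. The root cell is $\X$, and each cell is partitioned by its two children. Node $(h,i)$ carries an arm $x_{h,i}\in\mathcal P_{h,i}$, and we call $f(x_{h,i})$ the \emph{value} of the node. The learner also knows $\nu>0$ and $\rho\in(0,1)$. We write $\eps_h=\nu\rho^h$.

\begin{asm}[Local smoothness]\label{a:smooth}
At every depth $h$, the node whose cell contains $x^*$ has value at least $f^*-\eps_h$.
\end{asm}

\begin{asm}[Near-optimality dimension]\label{a:dim}
There are $C\ge1$ and $d\ge0$ such that, at every depth $h$, at most $C\rho^{-dh}$ nodes have value at least $f^*-3\eps_h$.
\end{asm}

These are the two facts that \citet{ALB14} draw from their geometric Assumptions 3--5, with $\nu=\nu_1$. Like \citet{GVM15}, we state them directly on the tree. The learner does not know $C$ or $d$.

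\textbf{Conventions.} We take $\nu\le1$, since otherwise the rewards can be divided by $\nu$. Asm.~\ref{a:dim} always holds with $d$ equal to $D:=\log2/\log(1/\rho)$, so we take $d\le D$. The letter $K$ denotes constants that depend only on $(\nu,\rho,C)$ and may change between occurrences. For a horizon $n$ and $\delta\in(0,1)$, we set
\[
G=1+\lceil\Gamma\rceil,\qquad \Lambda=\lceil\log(1/\delta)\rceil,\qquad m=n/\Lambda .
\]

\section{The Gambler's Ruin Tree algorithm}\label{s:alg}

GRT takes $\nu,\rho,n,\delta$ and a number $B>0$, the \emph{guard}. The guard is the largest $G$ against which the algorithm protects itself. In Sect.~\ref{ss:upper} it is chosen as a function of $m$ and $\rho$ alone.

\textbf{Testing one arm.} Let $\sigma\in\{+1,-1\}$, $v\le1$, $0<\eps\le1$ and $1\le a\le b$. The test $\textsc{Ruin}(x,\sigma,v,\eps,a,b)$ pulls $x$ repeatedly and tracks
\[
X_t=\sigma\sum_{s=1}^t(r_s-v),
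\]
with time counted from the start of the test. It stops as soon as $X_t\ge a$, or $X_t\le-b$, or $t=\lceil8b/\eps\rceil$. It \emph{fires} if it stops with $X_t\le-b$. We call $a$ the \emph{near barrier} and $40b$ the \emph{price} of the test. Firing is evidence that $f(x)<v$ if $\sigma=+1$, and that $f(x)>v$ if $\sigma=-1$. Alg.~\ref{alg:decide} alternates the two tests.

\begin{algorithm}[ht]
\caption{The function $\textsc{Decide}(x,v,\eps,a,p)$.}\label{alg:decide}
\begin{algorithmic}
\For{$s=1,2,\dots$}
\State \textbf{if} $\textsc{Ruin}(x,+1,v,\eps,a,5as^2/p)$ fires \textbf{then return} \textsc{reject}
\State \textbf{if} $\textsc{Ruin}(x,-1,v-\eps,\eps,a,5as^2/p)$ fires \textbf{then return} \textsc{accept}
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Searching the tree.} A \emph{probe} (Alg.~\ref{alg:probe}) receives a depth $H$, a presumed upper bound $U$ on $f^*$, and a budget $w$. It tries either to show that $f^*<U-\eps_H$ or to find an arm of value above $U-4\eps_H$. It prunes the tree level by level down to depth $H$. It then alternates between checking one random survivor and pruning again. As in median elimination \citep{EMM06,KKS13}, the survivors shrink geometrically, and this avoids a union bound over nodes.

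\begin{algorithm}[ht]
\caption{The function $\textsc{Probe}(H,U,w)$, with $\kappa=10^{-9}$.}\label{alg:probe}
\begin{algorithmic}
\State \emph{If a requested ruin test would bring the total price in this probe above $w$, do not run it and \textbf{give up}.}
\State $\theta\gets U-\eps_H$, \ $A_0\gets\{\text{root}\}$
\For{rounds $h=0,1,2,\dots$}
\State \textbf{if} $A_h=\emptyset$ \textbf{then return} \textsc{no}
\State $N_h\gets|A_h|$, \ $j\gets\min(h,H)$, \ $\omega_h\gets1+|H-h|$, \ $p_h\gets1/(100\,\omega_h^2)$
\If{$h\le H$}
\State $a_h\gets1+\kappa w/(\omega_h^4N_h)+\min\{B,\ m\eps_h^2/N_h\}$
\EndIf
\If{$h\ge H$}
\State let $x$ be the arm of a uniformly random node of $A_h$
\State \textbf{if} $\textsc{Decide}(x,\theta-2\eps_H,\eps_H,a_H,p_h)$ accepts \textbf{then return} $\textsc{yes}(x)$
\EndIf
\State run $\textsc{Decide}(x,\theta-\eps_j,\eps_j,a_j,p_h)$ on the arm $x$ of each node of $A_h$
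\State $A_{h+1}\gets$ the children of the accepted nodes if $h<H$, and the accepted nodes if $h\ge H$
\EndFor
\end{algorithmic}
\end{algorithm}

The second term of $a_h$ makes the tests conclusive when $w$ is large. The third term keeps them valid when $w$ is small. Giving every node a barrier $B$ would cost too much when $d>0$, so this term is capped at $m\eps_h^2$ per level. The cap does no harm at resolutions coarser than the minimax accuracy, because there $m\eps_h^2/N_h$ is typically at least $G$.

\textbf{The general structure.} At depth $H$ we use \emph{stages} $i=I_H,I_H-1,\dots,0$, where
\[
I_H=\lfloor\log_2(m\eps_H)\rfloor,\qquad w_{H,i}=2^{-i}m\eps_H\ge1,\qquad k_i=144\Lambda(i+1).
\]
There are no stages if $I_H<0$. From one stage to the next, the budget $w_{H,i}$ doubles and the number of repetitions $k_i$ falls. Tying the confidence level to the share of the budget spent is an idea from MOSS \citep{AB09}. Two routines follow this schedule.

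\begin{itemize}
\item $\textsc{Query}(H,U)$ runs $\textsc{Probe}(H,U,w_{H,i})$ afresh $k_i$ times in stage $i$. If at least $k_i/3$ of these probes answer \textsc{yes}, it returns the list of their arms, with multiplicity. Otherwise, if at least $k_i/3$ answer \textsc{no}, it returns \textsc{no}. Otherwise it goes to the next stage. It returns \textsc{fail} when no stage is left.
\item $\textsc{Hold}(H,U,\cL)$ makes $k_i$ runs in stage $i$. Each run draws an entry of the list $\cL$ uniformly at random and pulls it until the sum of $U-5\eps_H-r_t$ over the run reaches $w_{H,i}$. A run may last forever.
\end{itemize}

\begin{algorithm}[ht]
\caption{The GRT algorithm, stopped after $n$ pulls.}\label{alg:grt}
\begin{algorithmic}
\State $U\gets1$, \ $q\gets\lceil\max(4/\rho,1/\nu)\rceil$
\For{$H=0,1,2,\dots$} \Comment{Descent}
\For{at most $q$ times}
\State call $\textsc{Query}(H,U)$
\State \textbf{if} it returns \textsc{no} \textbf{then} $U\gets U-\eps_H$ \textbf{else} leave the inner loop
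\EndFor
\State \textbf{if} the last query returned a list $\cL$ \textbf{then} store $(U_H,\cL_H)\gets(U,\cL)$ \textbf{else} end the descent
\EndFor
\For{each stored depth $H$, deepest first} \Comment{Retreat}
\State $\textsc{Hold}(H,U_H,\cL_H)$
\EndFor
\State pull the arm of the root forever
\end{algorithmic}
\end{algorithm}

GRT (Alg.~\ref{alg:grt}) lowers $U$ towards $f^*$ in ever smaller steps. It cannot know the depth at which its tests stop being valid, so it may descend too far. However, whatever happens at depth $H$, the bound $U$ moves by $O(\eps_H)$ and the realized rewards fall short of their targets by $O(n\eps_H)$ in total. The unreliable depths thus cost a geometric series, and the retreat falls back on arms found at a reliable depth.

The \emph{anytime version} restarts GRT on epochs of lengths $1,2,4,\dots$, with the same $\delta$ and with the epoch length as horizon.

\section{Theoretical Analysis}

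We state the results here and prove them in the appendices.

\subsection{Regret Analysis}\label{ss:upper}

The analysis rests on the following properties of a single test.

\begin{lemma}[Ruin test]\label{l:ruin}
Let Asm.~\ref{a:mix} hold and put $\mu=\sigma(f(x)-v)$. After any history, $\textsc{Ruin}(x,\sigma,v,\eps,a,b)$ has these properties.
\begin{itemize}
\item[(a)] If $\mu\ge0$ and $a\ge G$, it fires with probability at most $3a/b$.
\item[(b)] If $\mu\le-\eps/2$ and $a\ge30G/\eps$, it fires with probability at least $1/2$.
\item[(c)] If $U\le v+4\eps$, then $\sum_{s\le t}(U-r_s)\le40b$ at every step $t$ of the test, on every sample path.
\end{itemize}
\end{lemma}

The first theorem shows that the guard does not enter the leading term of the regret.

\begin{theorem}[Regret bound for a general guard]\label{t:guard}
Let Asm.~\ref{a:mix}--\ref{a:dim} hold and let $B\ge G$. For every $u\ge1$, with probability at least $1-\delta/u^2$, GRT satisfies
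\[
\max_{t\le n}R_t\le Ku\Big[(G\Lambda)^{\frac1{d+2}}n^{\frac{d+1}{d+2}}+(B\Lambda)^{\frac2{d+2}}n^{\frac d{d+2}}\log^5\Big(e+\frac n{B\Lambda}\Big)\Big].
\]
\end{theorem}

We can therefore choose a guard close to $\sqrt n$ at no cost. Define
\[
B^\circ(m)=\frac{\sqrt m}{\log^{\gamma}(e+m)},\qquad\gamma=\frac52(D+2),\qquad \Psi(n)=(G\Lambda)^{\frac1{d+2}}n^{\frac{d+1}{d+2}} .
\]
The function $B^\circ$ does not depend on $\Gamma$, $d$ or $C$.

\begin{theorem}[Regret bound of GRT]\label{t:main}
Let Asm.~\ref{a:mix}--\ref{a:dim} hold and fix $n\ge1$. Each bound below holds with probability at least $1-\delta$. For $\delta=1/e$, so that $\Lambda=1$, each also holds in expectation.
\begin{itemize}
\item[(a)] \emph{Unknown mixing time.} GRT with $B=B^\circ(m)$ has $R_n\le K\Psi(n)$ whenever $G\le B^\circ(n/\Lambda)$.
\item[(b)] \emph{Unknown mixing time and horizon.} For every $\Gamma$, the anytime version with $B=B^\circ(m)$ in each epoch has
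\[
R_n\le K\Psi(n)+K\Lambda G^2\log^{2\gamma}(e+G).
\]
\item[(c)] \emph{Known mixing time.} For every $\Gamma$, the anytime version with $B=G$ has $R_n\le K\Psi(n)$.
\end{itemize}
\end{theorem}

\textbf{Remark (the bound).} Part (c) uses the same inputs as HCT and improves Eq.~\ref{eq:hct} by the factor $(G\log(n/\delta)/\Lambda)^{1/(d+2)}$. Parts (a) and (b) obtain the same leading term without $\Gamma$. That term contains no $\log n$, so the lower bound below shows that not knowing $\Gamma$ costs only a constant factor in the range of (a).

\subsection{Lower Bounds}\label{ss:lower}

Fix $\nu\le1$, $\rho$ and $d\in[0,D]$. Let $\X=\{0,1\}^{\mathbb N}$, where the cells of depth $h$ are given by the first $h$ coordinates. Let $\cM_d(\Gamma)$ be the class of environments on this tree that satisfy Asm.~\ref{a:mix}--\ref{a:dim} with $C=2^{h_0+1}$, where $h_0=\lceil\log12/\log(1/\rho)\rceil$.

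\begin{theorem}[Minimax lower bound]\label{t:lower}
For every $\Gamma\ge0$, every $n\ge G$ and every algorithm, some environment in $\cM_d(\Gamma)$ has
\[
\E R_n\ge\frac{\nu\rho}{80}\,G^{\frac1{d+2}}n^{\frac{d+1}{d+2}} .
\]
\end{theorem}

\begin{theorem}[Limits of adaptation]\label{t:price}
Let $\Gamma>0$.
\begin{itemize}
\item[(a)] Let $0<\eps\le\nu\rho/16$. If an algorithm has $\E R_n\le n\eps$ on all of $\cM_d(\Gamma)$, then on some noiseless environment in $\cM_d(0)$ it has
\[
\E R_n\ge\frac\Gamma{16}\Big(\frac{\nu\rho}{16\,\eps}\Big)^d .
\]
\item[(b)] If an algorithm has $\E R_t\le A\sqrt t$ on all of $\cM_0(0)$ for every $t$, then for every $n$ some environment in $\cM_0(\Gamma)\subseteq\cM_d(\Gamma)$ has
\[
\E R_n\ge\frac{\nu\rho}{16}\min\Big\{n,\Big\lfloor\Big(\frac{\Gamma}{17A}\Big)^2\Big\rfloor\Big\}.
\]
\end{itemize}
\end{theorem}

\textbf{Remark (optimality).} Thms.~\ref{t:main}(c) and~\ref{t:lower} determine the minimax regret up to a constant for all $n\ge G$. Now let $\Gamma\ge1$ and $\Gamma=o(n)$, and suppose that an algorithm attains this rate on $\cM_d(\Gamma)$. Apply Thm.~\ref{t:price}(a) with $\eps$ of order $(\Gamma/n)^{1/(d+2)}$. The algorithm must pay $\Omega(\Gamma^{2/(d+2)}n^{d/(d+2)})$ on $\cM_d(0)$, which is the second term of Thm.~\ref{t:guard} without its logarithm. This is $O(n^{(d+1)/(d+2)})$ only if $\Gamma=O(\sqrt n)$. Hence the range in Thm.~\ref{t:main}(a) is optimal up to the polylogarithm, for every $d$. By Thm.~\ref{t:price}(b), so is the additive term in Thm.~\ref{t:main}(b).

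\subsection{Complexity}

A pull takes constant time, and every non-root node placed in a set $A_{h+1}$ can be charged to a pull in round $h$. There are $O(\log n)$ depths, $O(\log n)$ stages per query and $O(\Lambda\log n)$ probes per stage. GRT with horizon $n$ therefore uses $O(n+\Lambda\log^3n)$ elementary operations.

\section{Application to Policy Search in MDPs}

Consider an MDP with arbitrary measurable state and action spaces, rewards in $[0,1]$, and a class of stationary policies $\{\pi_x:x\in\X\}$. Pulling $x$ means following $\pi_x$ for one step. Suppose that each policy has a gain $f(x)$ and a bounded measurable bias function $V_x$, that is,
\[
f(x)+V_x(s)=\E[r+V_x(s')\mid s,\pi_x]\quad\text{for all states }s .
\]
Summing this identity over $T$ steps shows that the expected sum of $r_t-f(x)$ equals $V_x(s_1)-\E V_x(s_{T+1})$. So Asm.~\ref{a:mix} holds with $\Gamma=\sup_x(\sup V_x-\inf V_x)$, whenever this is finite. If the gain satisfies Asm.~\ref{a:smooth} and~\ref{a:dim}, Thm.~\ref{t:main} bounds the regret against the best policy in the class, with no bound on the spans given to the learner. For $d=0$, the expected regret in part (a) is $O(\sqrt{(1+\Gamma)n})$. GRT reads only the rewards, so the same holds for memoryless policies in a partially observable MDP.

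\section{Discussion and Future Work}

Correlation with mixing time $\Gamma$ costs as much as keeping one independent sample in every $1+\Gamma$. A learner can achieve this cost without knowing $\Gamma$, as long as $\Gamma$ is somewhat below $\sqrt n$.

The results have several limits. A polylogarithmic gap remains in the location of the threshold and in the additive term of the anytime bound. The high-probability bounds hold for each horizon separately. Like HCT, GRT needs $\nu$ and $\rho$; adapting to smoothness has a polynomial cost in cumulative regret even for independent rewards \citep{LC18}. We prove no counterpart of the memory bound of HCT. Finally, our constants were chosen to keep the proofs short and are far too large for practical use, and we report no experiments. A practical algorithm built on ruin tests would be a useful next step.

\appendix

\section{Testing a Single Arm}

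\subsection{Concentration under the Mixing Assumption}

The next lemma combines martingale approximation with blocking, both of which are standard for dependent sums \citep[see, e.g.,][]{PUW07}. \citet{ALB14} use the same martingale and bound its increments one step at a time. Bounding them over blocks of $G$ steps saves a factor $G$.

\begin{lemma}\label{l:conc}
Let Asm.~\ref{a:mix} hold. After any history, pull $x$ forever and let $S_t=\sum_{s=1}^t(r_s-f(x))$, with time counted from that point.
\begin{itemize}
\item[(a)] Every bounded stopping time $\tau$ satisfies $|\E S_\tau|\le2\Gamma$.
\item[(b)] For $\sigma=\pm1$, $0<\eps\le1$ and $a>0$, we have $\Prob(\exists t:\sigma S_t\ge a+\eps t)\le2e^{-\eps a/(5G)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $T$ and let $M_t=\E[\sigma S_T\mid\mathcal F_t]$ for $t\le T$, where $\mathcal F_t$ is generated by the history after $t$ pulls. Asm.~\ref{a:mix} gives $|M_t-\sigma S_t|\le\Gamma$, and in particular $|M_0|\le\Gamma$. If $\tau\le T$, then $\E M_\tau=M_0$, which proves (a).

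For (b), let $Y_k=M_{kG}-M_0$. The increments of this martingale are at most $G+2\Gamma\le3G$ in absolute value. By Hoeffding's lemma, $\exp(\lambda Y_k-9\lambda^2G^2k/2)$ is a supermartingale. For $\lambda=2\eps/(9G)$ it equals $\exp(\lambda(Y_k-\eps Gk))$. Suppose that $\sigma S_t\ge a+\eps t$ for some $t\le T$, and let $k=\lfloor t/G\rfloor$. Then
\[
Y_k\ge\sigma S_t-G-2\Gamma\ge a+\eps Gk-3G .
\]
By Ville's maximal inequality, this happens with probability at most $e^{-\lambda(a-3G)}\le e^{2/3}e^{-2\eps a/(9G)}\le2e^{-\eps a/(5G)}$. Now let $T\to\infty$.
\end{proof}

\subsection{Proof of Lem.~\ref{l:ruin}}

Up to its stopping time $\tau$, the test has the same law as the process of Lem.~\ref{l:conc}, and $X_t=\sigma S_t+\mu t$.

(a) If $\sigma=+1$ and $v<0$, then $X$ increases and the test cannot fire. In all other cases the increments of $X$ are at most $1$. So $X_\tau\le a+1-b\,\I_{\{\text{fires}\}}$. Since $\mu\ge0$, Lem.~\ref{l:conc}(a) gives $\E X_\tau\ge-2\Gamma$. Therefore $b\,\Prob(\text{fires})\le a+1+2\Gamma\le3a$.

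(b) Apply Lem.~\ref{l:conc}(b) with $\eps/4$ in place of $\eps$. With probability at least $1-2e^{-3/2}>1/2$, we have $X_t<a-\eps t/4$ for all $t$. In that case $X$ never reaches $a$, and at time $\lceil8b/\eps\rceil$ it is below $a-2b\le-b$. So the test fires.

(c) The sum $\sum_{s\le t}(v-r_s)$ has increments at most $1$ and is below $b$ for $t<\tau$. It is thus at most $b+1$ for $t\le\tau$. Also $(U-v)t\le4\eps(8b/\eps+1)\le32b+4$. The total is at most $33b+5\le40b$. \qed

\begin{lemma}\label{l:decide}
After any history, a call $\textsc{Decide}(x,v,\eps,a,p)$ has the following properties, even if it is interrupted.
\begin{itemize}
\item[(a)] Let $a\ge G$. If $f(x)\ge v$, it rejects with probability at most $p$. If $f(x)\le v-\eps$, it accepts with probability at most $p$.
\item[(b)] If $a\ge30G/\eps$, the expected total price of the tests it requests is at most $4800a/p$.
\end{itemize}
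\end{lemma}

\begin{proof}
By Lem.~\ref{l:ruin}(a), each error probability is at most $\sum_s3p/(5s^2)\le p$. For (b), one of the two tests has $\mu\le-\eps/2$, whatever $f(x)$ is. By Lem.~\ref{l:ruin}(b), iteration $s$ is reached with probability at most $2^{1-s}$. Its two tests have total price $400as^2/p$, and $\sum_s2^{1-s}s^2=12$. An interruption only removes answers and requests.
\end{proof}

\section{Proofs of the Regret Bounds}

In this appendix Asm.~\ref{a:mix}--\ref{a:dim} hold, and the lemmas hold conditionally on any history. We use the notation
\[
\alpha=\Big(\frac Gm\Big)^{\frac1{d+2}},\qquad\beta=\Big(\frac Bm\Big)^{\frac1{d+2}},\qquad\xi=\log\Big(e+\frac mB\Big),\qquad\eta=\alpha+\beta^2\xi^5 .
\]
The bound in Thm.~\ref{t:guard} is then $Kun\eta$. For a constant $K_1\ge7$, fixed in Lem.~\ref{l:probe}, put
\begin{equation}\label{eq:y}
W_H=K_1\big(G\eps_H^{-d-1}+(H+1)^3m\beta^2\big),\qquad
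y_H=\frac{W_H}{m\eps_H}=\underbrace{K_1\Big(\frac\alpha{\eps_H}\Big)^{d+2}}_{y'_H}+\underbrace{K_1\frac{(H+1)^3\beta^2}{\eps_H}}_{y''_H}.
\end{equation}
We will see that $W_H$ is a sufficient budget for a probe at depth $H$. The number $y_H$ is its ratio to the largest budget allowed at that depth.

\subsection{Probes and Queries}

Call the answer of $\textsc{Probe}(H,U,w)$ \emph{wrong} if it is \textsc{no} while $f^*\ge U-\eps_H$, or if it is $\textsc{yes}(x)$ while $f(x)\le U-4\eps_H$. Giving up is not a wrong answer.

\begin{lemma}\label{l:probe}
There is $K_1=K_1(\nu,\rho,C)$ such that the following holds whenever $B\ge G$, $f^*\le U\le1$ and $y_H\le1$.
\begin{itemize}
\item[(a)] For every $w>0$, the probe gives a wrong answer with probability at most $1/12$.
\item[(b)] If $w\ge W_H$, it gives up with probability at most $1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $K$ does not depend on $K_1$. Set $N_h=0$ if round $h$ is not reached. For $h\le H$, set $a_h=0$ if $N_h=0$.

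\textbf{Step 1: The number of active nodes.} For $h\le H$, define the event
\[
\cS_h=\{N_j\le m\eps_j^2/G\text{ for all }j\le h\},
\]
and let $\cS_{-1}$ be the sure event. The event $\cS_h$ is determined at the start of round $h$. Since $B\ge G$, on $\cS_h$ all calls in rounds $0,\dots,h$ have near barrier at least $G$. On $\cS_H$ this is true in all rounds.

Let $h<H$. Apart from at most $C\rho^{-dh}\le C\eps_h^{-d}$ nodes, every node of depth $h$ has value below $f^*-3\eps_h\le\theta-2\eps_h$. On $\cS_h$, Lem.~\ref{l:decide}(a) shows that such a node is accepted with conditional probability at most $p_h\le1/4$. Thus $e_h=\E[N_h\I_{\cS_{h-1}}]$ satisfies $e_0=1$ and $e_{h+1}\le2C\eps_h^{-d}+e_h/2$. By induction,
\begin{equation}\label{eq:count}
\E[N_h\I_{\cS_{h-1}}]\le4C\eps_h^{-d}\qquad(0\le h\le H).
\end{equation}
We apply Markov's inequality at the first $h$ for which $\cS_h$ fails. Since $y'_H\le1$, for large $K_1$ we obtain
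\begin{equation}\label{eq:S}
\Prob(\cS_H^c)\le\sum_{h\le H}\frac{4CG}{m\eps_h^{d+2}}\le\frac{4C}{(1-\rho)K_1}\le\frac1{24}.
\end{equation}

\textbf{Step 2: Wrong answers.} Suppose that $f^*\ge\theta$. The answer \textsc{no} requires that, in some round $h$, the active node containing $x^*$ is rejected in the pruning step. By Asm.~\ref{a:smooth}, its value is at least $\theta-\eps_{\min(h,H)}$. The probability that this rejection occurs in a call with near barrier at least $G$ is therefore at most $p_h$. In the same way, a wrong \textsc{yes} in round $h\ge H$ comes from such a call with probability at most $p_h$, because $U-4\eps_H=(\theta-2\eps_H)-\eps_H$. Now
\[
\sum_{h\ge0}p_h+\sum_{h\ge H}p_h\le\frac{\pi^2/2-1}{100}<\frac1{24}.
\]
Together with Eq.~\ref{eq:S}, this proves (a).

\textbf{Step 3: The rounds at depth $H$.} Let $h\ge H$. Condition on the start of round $h$, on $\cS_H$ and on $N_h\ge1$. Let $g$ be the fraction of nodes of $A_h$ with value at least $\theta-2\eps_H$. Round $h+1$ is reached only if the randomly drawn node is rejected, which has probability at most $1-g+p_h$. Given the history up to that rejection, the pruning step accepts at most $(g+p_h)N_h$ nodes in expectation. Since $(1-g+p_h)(g+p_h)\le(1/2+p_h)^2\le1/2$, induction gives
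\begin{equation}\label{eq:halve}
\E[N_ha_H\I_{\cS_H}]\le2^{H-h}\,\E[N_Ha_H\I_{\cS_H}]\qquad(h\ge H).
\end{equation}

\textbf{Step 4: The total price.} Let $w\ge W_H$. For $h\le H$, define
\[
\cV_h=\cS_h\cap\Big\{N_j\le\frac{\kappa w\eps_j}{30G\omega_j^4}\text{ for all }j\le h\Big\}.
\]
This event is also determined at the start of round $h$. On it, $a_j\ge30G/\eps_j$ for every $j\le h$ with $N_j\ge1$. By Eqs.~\ref{eq:count} and~\ref{eq:S}, for large $K_1$,
\begin{equation}\label{eq:V}
\Prob(\cV_H^c)\le\frac1{24}+\sum_{h\le H}\frac{120\,CG\omega_h^4}{\kappa w\eps_h^{d+1}}\le\frac1{24}+\frac{120\,C}{\kappa K_1}\sum_{l\ge0}(l+1)^4\rho^l\le\frac18 .
\end{equation}
Let $Q_h$ be the total price of the tests requested in round $h$, including a refused test, and let $j=\min(h,H)$. The round makes at most $2N_h$ calls to \textsc{Decide}. Lem.~\ref{l:decide}(b) and Eq.~\ref{eq:halve} give
\[
\E[Q_h\I_{\cV_H}]\le\E[Q_h\I_{\cV_j}]\le10^6\omega_h^2\,\E[N_ha_j\I_{\cS_j}]\le10^6\omega_h^2\,2^{j-h}\,\E[N_ja_j\I_{\cS_j}].
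\]
Next, $\min\{B\eps_j^{-d},m\eps_j^2\}\le m\beta^2$. To see this, use the first entry if $\eps_j\ge\beta$ and the second otherwise. The definition of $a_j$ and Eq.~\ref{eq:count} then yield
\[
\E[N_ja_j\I_{\cS_j}]\le\kappa w\,\omega_j^{-4}+4C\eps_j^{-d}+4Cm\beta^2 .
\]
We sum over $h$, using
\[
\sum_{h\le H}\omega_h^{-2}<2,\qquad\sum_{h>H}\omega_h^22^{H-h}=11,\qquad\sum_{h\le H}\omega_h^2\eps_h^{-d}\le K\eps_H^{-d-1},\qquad\sum_{h\le H}\omega_h^2\le(H+1)^3 .
\]
For large $K_1$, the result is
\[
\E\Big[\I_{\cV_H}\sum_hQ_h\Big]\le13\cdot10^6\kappa w+\frac K{K_1}W_H\le\frac w8 .
\]
The probe gives up only if $\sum_hQ_h>w$. Markov's inequality and Eq.~\ref{eq:V} prove (b).
\end{proof}

When $y_H\le1$, put $i_H=\lfloor\log_2(1/y_H)\rfloor$. Since $W_H\ge1$, we have
\begin{equation}\label{eq:iH}
0\le i_H\le I_H,\qquad w_{H,i_H}\ge W_H,\qquad2^{-i_H}\le2y_H .
\end{equation}
Call a list \emph{good} for $(H,U)$ if at least half of its entries have value above $U-4\eps_H$. Call a query \emph{good} if it returns in a stage $i\ge i_H$, and either returns a good list or returns \textsc{no} while $f^*<U-\eps_H$.

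\begin{lemma}\label{l:query}
Let $B\ge G$, $f^*\le U\le1$ and $y_H\le1$.
\begin{itemize}
\item[(a)] $\textsc{Query}(H,U)$ is good with probability at least $1-10\delta y_H^2$.
\item[(b)] If $\cL$ is good for $(H,U)$, then $\textsc{Hold}(H,U,\cL)$ terminates with probability at most $4\delta y_H^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that each of $k_i$ successive events has probability at most $p$ given the past. By the Azuma--Hoeffding inequality, at least $(p+1/12)k_i$ of them occur with probability at most
\[
e^{-k_i/72}=e^{-2\Lambda(i+1)}\le\delta4^{-i}.
\]
By Lem.~\ref{l:probe}, two statements therefore hold outside an event of probability at most $\sum_{i\ge i_H}\delta4^{-i}+\delta4^{-i_H}\le10\delta y_H^2$. First, every stage $i\ge i_H$ that is run has fewer than $k_i/6$ wrong answers. Second, if stage $i_H$ is run, fewer than a third of its probes give up.

The second statement forces the query to return by stage $i_H$. The returned answer is supported by at least $k_i/3$ probes. By the first statement, more than half of those are not wrong, so the query is good.

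(b) Consider a run in stage $i_H$. With probability at least $1/2$, it draws an arm of value above $U-4\eps_H$. In the notation of Lem.~\ref{l:conc}, the sum it tracks is then at most $-S_t-\eps_Ht$. This sum reaches $w_{H,i_H}\ge K_1G/\eps_H$ with probability at most $2e^{-K_1/5}\le1/2$. So each run ends with conditional probability at most $3/4$. All runs of the stage end with probability at most $(3/4)^{k_{i_H}}\le\delta4^{-i_H}\le4\delta y_H^2$.
\end{proof}

\subsection{Proof of Thm.~\ref{t:guard}}

\textbf{Step 1: Bounds that hold on every sample path.} Give each step of $\textsc{Query}(H,U)$ the \emph{target} $z_t=U$, and each step of $\textsc{Hold}(H,U,\cL)$ the target $z_t=U-5\eps_H$. The \emph{shortfall} of a call is the largest sum of $z_t-r_t$ over an initial segment of that call.

Every test inside a probe has $v\le U\le1$ and $U\le v+4\eps$. By Lem.~\ref{l:ruin}(c), a probe with budget $w$ has shortfall at most $w$. A query that ends in a stage $i\ge i'$ thus has shortfall at most
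\begin{equation}\label{eq:short}
\sum_{i\ge i'}k_iw_{H,i}\le288\,n\eps_H(i'+2)2^{-i'} .
\end{equation}
In particular, every query at depth $H$ has shortfall at most $576\,n\eps_H$. A run of \textsc{Hold} has shortfall at most $w_{H,i}+1\le2w_{H,i}$. So a call to \textsc{Hold} at depth $H$ has shortfall at most $1152\,n\eps_H$.

\textbf{Step 2: The last reliable depth.} Let $K_2\ge1$ be a constant to be chosen. If $K_2u\eta>\nu$, the theorem follows from $R_t\le n$. Otherwise let $J$ be the largest depth with $\eps_J\ge K_2u\eta$, so that
\begin{equation}\label{eq:J}
\eps_J<K_2u\eta/\rho .
\end{equation}
In this case $\beta\le1$ and $\eps_J\ge\beta^2\ge B/m$, which gives $J+1\le K\xi$. Since also $\alpha\le\eps_J$, Eq.~\ref{eq:y} gives
\[
y_J\le K\eta/\eps_J\le K/(K_2u),
\]
with $K$ independent of $K_2$. Choose $K_2$ so large that
\[
\Big(\frac{10q}{1-\rho}+4\Big)y_J^2\le\frac1{u^2}.
\]
For $H\le J$, Eq.~\ref{eq:y} shows that $y_H\le\rho^{J-H}y_J\le1$.

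\textbf{Step 3: The high-probability event.} Let $\mathcal E$ be the event that all queries at depths $H\le J$ are good and that \textsc{Hold} at depth $J$, if it is started, never terminates. As long as all earlier queries are good, we have $f^*\le U\le1$, so Lem.~\ref{l:query} applies to the next query. There are at most $q$ queries per depth. A union bound over the first failure gives
\[
\Prob(\mathcal E^c)\le\sum_{H\le J}10q\delta y_H^2+4\delta y_J^2\le\delta/u^2 .
\]
We claim that on $\mathcal E$ every depth $H\le J$ stores a good list. Indeed, each such depth starts with $U-f^*\le q\eps_H$. For $H=0$ this holds because $q\nu\ge1$. For $H\ge1$, the good list of the previous depth gives $U-f^*<4\eps_{H-1}\le q\eps_H$. Hence $q$ good answers \textsc{no} at depth $H$ are impossible, and the claim follows by induction. From now on we work on $\mathcal E$.

\textbf{Step 4: Regret of the descent down to depth $J$.} During these queries $z_t\ge f^*$, so the regret is at most the total shortfall. By Eqs.~\ref{eq:iH} and~\ref{eq:short}, this is at most
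\[
Kn\sum_{H\le J}\eps_Hy_H\log\frac e{y_H}\le Kn\sum_{H\le J}\eps_H\Big(y'_H\log\frac e{y'_H}+y''_H\log\frac e{y''_H}\Big).
\]
For the first part we use $y\log(e/y)\le4y^{3/4}$ on $(0,1]$, together with $y'_H\le K_1(\alpha/\eps_H)^2$:
\[
\sum_{H\le J}\eps_Hy'_H\log\frac e{y'_H}\le K\alpha^{3/2}\sum_{H\le J}\eps_H^{-1/2}\le K\alpha^{3/2}\eps_J^{-1/2}\le K\alpha .
\]
For the second part, $y''_H\ge\beta^2\ge B/m$ gives $\log(e/y''_H)\le2\xi$. That part of the sum is at most $K(J+1)^4\beta^2\xi\le K\beta^2\xi^5$. So these queries contribute at most $Kn\eta$.

\textbf{Step 5: Regret of the remaining steps.} Every later step belongs to a query at a depth $H>J$ or to \textsc{Hold} at a depth $H\ge J$. We assume nothing about the answers given at depths beyond $J$. We have $U_J\ge f^*$, and $U$ falls by at most $q\eps_H$ at depth $H$. So all later targets satisfy
\[
f^*-z_t\le\Big(\frac q{1-\rho}+5\Big)\eps_J .
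\]
By Step 1, the shortfalls of these calls add up to at most $\sum_{H\ge J}(576q+1152)n\eps_H\le Kn\eps_J$. Writing $f^*-r_t=(f^*-z_t)+(z_t-r_t)$, we see that these steps contribute at most $Kn\eps_J$. By Eq.~\ref{eq:J}, this is at most $Kun\eta$. The bounds of Steps 4 and 5 hold for every initial segment of the first $n$ steps, which proves the theorem. \qed

\subsection{Proof of Thm.~\ref{t:main}}

\textbf{Step 1: A fixed horizon.} Suppose that $B=B^\circ(m)\ge G$. Then $\xi\le\log(e+m)$. Since $2\gamma/(d+2)\ge5$,
\[
\beta^2\xi^5=m^{-\frac1{d+2}}\,\big(\log(e+m)\big)^{-\frac{2\gamma}{d+2}}\,\xi^5\le m^{-\frac1{d+2}}\le\alpha .
\]
Suppose instead that $B=G$, so that $\beta=\alpha$. If $\alpha\le1$, then $\beta^2\xi^5\le\alpha^2\log^5(e+\alpha^{-D-2})\le K\alpha$. If $\alpha>1$, then $R_t\le n\alpha$ for all $t\le n$. Since $n\alpha=\Psi(n)$, Thm.~\ref{t:guard} gives, for both choices of the guard,
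\begin{equation}\label{eq:tail}
\Prob\Big(\max_{t\le n}R_t>Ku\Psi(n)\Big)\le\delta/u^2\qquad(u\ge1).
\end{equation}
Taking $u=1$ proves (a) in high probability. Integrating over $u$ gives $\E\max_{t\le n}R_t\le2K\Psi(n)$.

\textbf{Step 2: Epochs.} Step $n$ lies in epoch $j_n=\lfloor\log_2n\rfloor$. Asm.~\ref{a:mix} holds after every history, so Eq.~\ref{eq:tail} applies to each epoch $j\le j_n$ whose guard is at least $G$. We use it with $u_j=2^{1+(j_n-j)/4}$. Then $\sum_ju_j^{-2}\le1$. Because $(d+1)/(d+2)\ge1/2$,
\[
\sum_{j\le j_n}u_j\Psi(2^j)\le2\Psi(n)\sum_{l\ge0}2^{-l/4}\le K\Psi(n).
\]
This proves (c).

For (b), it remains to count the epochs whose guard is below $G$. In such an epoch, $m_j=2^j/\Lambda$ satisfies $m_j<G^2\log^{2\gamma}(e+m_j)$. This implies first that $m_j\le KG^4$, and then that $m_j\le KG^2\log^{2\gamma}(e+G)$. The total length of these epochs, and hence their regret, is at most $K\Lambda G^2\log^{2\gamma}(e+G)$. The bounds in expectation follow by summing the expectation bound of Step 1 over the other epochs. \qed

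\section{Proofs of the Lower Bounds}

\subsection{A Family of Mean-Reward Functions}

For $x\ne y$ in $\{0,1\}^{\mathbb N}$, let $\ell(x,y)=\eps_h$, where $h$ is the length of their longest common prefix. Let $\ell(x,x)=0$. Fix $H\ge1$, and let $Z$ be the set of sequences that vanish outside the index set
\[
\{H\}\cup\{1\le j<H:\lfloor jd/D\rfloor>\lfloor(j-1)d/D\rfloor\}.
\]
Recall that $2^{d/D}=\rho^{-d}$ and $d\le D$. The set $Z$ meets at most $2\rho^{-dh}$ cells at each depth $h$. Its size is
\[
M=2^{1+\lfloor(H-1)d/D\rfloor}\ge\max\{2,\rho^{-dH}/2\},
\]
and its points lie in distinct cells $P_1,\dots,P_M$ of depth $H$. For $c_1,\dots,c_M\in[0,\eps_H/4]$, define
\begin{equation}\label{eq:family}
f(x)=\frac12-\frac14\ell(x,Z)+\sum_{j=1}^Mc_j\I_{\{x\in P_j\}},\qquad\ell(x,Z)=\min_{z\in Z}\ell(x,z).
\end{equation}

\begin{lemma}
Every function of the form in Eq.~\ref{eq:family} takes values in $[1/4,3/4]$ and satisfies Asm.~\ref{a:smooth} and~\ref{a:dim} with $C=2^{h_0+1}$.
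\end{lemma}

\begin{proof}
The range follows from $\nu\le1$. A maximizer $x^*$ is the point of $Z$ in a cell $P_j$ with the largest $c_j$. If $x\in P_j$, then $f^*-f(x)=\ell(x,Z)/4$. If $x\notin P_j$, then $\ell(x^*,x)\ge\eps_H$ and $f^*-f(x)\le(\eps_H+\ell(x,Z))/4$. In both cases $f^*-f(x)\le\ell(x^*,x)$, which gives Asm.~\ref{a:smooth}.

We also have $f^*-f(x)\ge\ell(x,Z)/4$. A point of value at least $f^*-3\eps_h$ therefore has $\ell(x,Z)\le12\eps_h$. It shares a prefix of length $\max(h-h_0,0)$ with a point of $Z$. Such points meet at most $2^{h_0}\cdot2\rho^{-dh}$ cells of depth $h$.
\end{proof}

\subsection{Proof of Thm.~\ref{t:lower}}

We build environments that reveal one sample per block of steps, and then use the change of measure of \citet{ACFS02}.

\textbf{Step 1: The environments.} Divide time into blocks of length $L=1+\lfloor\Gamma\rfloor$, so that $G/2\le L\le G$. At the first step of a block, the reward is Bernoulli with mean $f(x_t)$. At every other step, the reward is a copy of the previous one, whichever arm is pulled. If an arm is pulled repeatedly after some history, only the remaining steps of the current block are biased. There are at most $L-1\le\Gamma$ of them, so Asm.~\ref{a:mix} holds.

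Let $n'=\lfloor n/L\rfloor\ge n/(2L)$. Let $H\ge1$ be the smallest depth with $\rho^{(d+2)H}n'\le1$. Then $\rho^H\ge\rho\,(n')^{-1/(d+2)}$. Put $\Delta=\eps_H/10$, so that $\Delta^2n'/M\le1/50$. Environment $0$ uses Eq.~\ref{eq:family} with all coefficients zero. Environment $j\ge1$ uses $c_j=\Delta$ and all other coefficients zero.

\textbf{Step 2: The change of measure.} Let $T_j$ be the number of complete blocks whose first arm lies in $P_j$. Choose $j$ with $\E_0T_j\le n'/M$. Two Bernoulli laws with means in $[1/4,3/4]$ at distance $\Delta$ have relative entropy at most $16\Delta^2/3$. By the chain rule, the laws of the first $n'$ blocks satisfy
\[
\mathrm{KL}(\Prob_0,\Prob_j)\le\tfrac{16}3\Delta^2\,\E_0T_j\le\tfrac18 .
\]
Pinsker's inequality gives $\E_jT_j\le n'/M+n'/4\le3n'/4$. In environment $j$, a complete block whose first arm lies outside $P_j$ has expected regret at least $L\Delta$. Every other block, including an incomplete last one, has nonnegative expected regret. Hence
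\[
\E_jR_n\ge\frac{L\Delta n'}4\ge\frac{\nu\rho}{40}\,L\,(n')^{\frac{d+1}{d+2}}\ge\frac{\nu\rho}{80}\,G^{\frac1{d+2}}n^{\frac{d+1}{d+2}} .
\]
\qed

\subsection{Proof of Thm.~\ref{t:price}}

\textbf{Step 1: The environments.} Let $\Delta=2\eps$, and let $H$ be the largest depth with $\eps_H\ge16\eps$. Then
\[
H\ge1,\qquad2\Delta\le\eps_H/4,\qquad M\ge\frac12\Big(\frac{\nu\rho}{16\eps}\Big)^d .
\]
Let $f_1$ be given by Eq.~\ref{eq:family} with $c_1=\Delta$ and all other coefficients zero. For $j\ge2$, let $f_j=f_1+2\Delta\I_{P_j}$. Environment $1$ pays $r_t=f_1(x_t)$ and belongs to $\cM_d(0)$.

Put $s=\lfloor\Gamma/(2\Delta)\rfloor$. Environment $j\ge2$ pays $f_1(x_t)$ on the first $s$ pulls in $P_j$, and $f_j(x_t)$ on all other pulls. Its rewards differ from $f_j$ by at most $2\Delta s\le\Gamma$ in total. So it belongs to $\cM_d(\Gamma)$, with mean-reward function $f_j$. In all these environments the regret is nonnegative and nondecreasing in time.

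\textbf{Step 2: Part (a).} Let $T_j$ be the number of pulls in $P_j$ up to time $n$. Environments $1$ and $j$ give the same rewards before pull number $s+1$ in $P_j$. So $\{T_j\le s\}$ has the same probability in both. On this event, the regret in environment $j$ is at least $n\Delta=2n\eps$. The hypothesis $\E_jR_n\le n\eps$ therefore gives $\Prob_1(T_j\ge s+1)\ge1/2$. In environment $1$, each pull in $P_j$ costs at least $\Delta$. Summing over $j\ge2$,
\[
\E_1R_n\ge\frac{(M-1)\Delta(s+1)}2\ge\frac{M\Gamma}8\ge\frac\Gamma{16}\Big(\frac{\nu\rho}{16\eps}\Big)^d .
\]

\textbf{Step 3: Part (b).} Let $t=\min\{n,\lfloor(\Gamma/(17A))^2\rfloor\}$. We may assume that $t\ge1$. Use the construction with $d=0$, $\eps=\nu\rho/16$ and horizon $t$. Since $\E_1R_t\le A\sqrt t<\Gamma/16$, Step 2 shows that $\E_jR_t>t\eps$ for some $j\ge2$. The regret is nondecreasing, so $\E_jR_n\ge t\eps$. \qed

\end{document}
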